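# Sharp Thresholds for Compressed, Private and Byzantine-Robust Aggregation over Massive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust federated learning relies on aggregation rules whose squared error is at most $\kappa$ times the variance of the honest updates. Such rules read the updates in full, while a massive network can afford only a few privatized bits per user. We determine the best $\kappa$ under these constraints. Let $\Delta$ be the dynamic range of the updates and $\alpha$ the fraction of adaptively chosen malicious users. In one round there is a sequence of thresholds $\alpha_n\to0$ such that the optimal coefficient is $\Theta(\Delta^{2/n})$ whenever $\alpha_{n+1}<\alpha<\alpha_n$. We characterize the thresholds exactly for every bit and privacy budget. For one-bit $\varepsilon$-private messages they equal $\tanh(\varepsilon/2)$ times $\frac14,\frac16,\frac{13}{96},\frac7{60},\dots$ For any fixed number of rounds $T$ and small enough $\alpha$, we then determine the tradeoff between accuracy, compression, privacy and robustness up to constant factors. In particular, without a privacy constraint, $\Theta(\log\Delta)$ bits per update vector are necessary and sufficient to match the order of the full-precision coefficient in one round, and a bounded coefficient costs $\Theta(1+\alpha^2(\log\Delta)^{1/T})$ bits per round.

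## 1 Introduction

A server that runs federated learning (FL) over a very large population has three concerns. Messages must be short, they must reveal little about their senders, and some senders may be malicious. Lang, Shlezinger, D'Oliveira and El Rouayheb [1] address these concerns together with *compressed private aggregation* (CPA). A CPA user quantizes its update, looks the result up in a random codebook, and sends the entry through randomized response. The nested version sends one such bit for each resolution. The robustness of CPA is supported in [1] by experiments, and the tradeoff between accuracy, compression and robustness is left there as an open question.

The standard measure of robustness is the *robustness coefficient* $\kappa$ [2], [3]. It bounds the squared error by a multiple of the variance of the honest updates, a variance that no participant knows. The coefficient controls the error floor of robust training, and its best value at full precision is of order $\alpha$ [2]. CPA has no finite coefficient, since its error scales with the range of the quantizer even when all honest users agree.

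Earlier work covers parts of the problem. Robust rules have been applied to compressed vectors, in which case compression noise enters the variance [4]. The coefficient of majority vote is known exactly for inputs that are themselves sign vectors [5]. Estimation from corrupted private or quantized messages is studied in [6]–[8], where errors from such messages are measured against a known range. Without malicious users, quantizers can exploit a known variance [9] or partly adapt to an unknown one [10], and interaction is known to help adaptation to scale [11], [12]. To our knowledge, the optimal coefficient for general updates under a bit or privacy budget has not been determined. Table 1 summarizes the comparison.

**Table 1. Guarantees of existing approaches.**

| | Compression | Local privacy | Malicious users | Error proportional to unknown spread |
|---|---|---|---|---|
| Robust rules [2], [3] | no | no | yes | yes |
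| Majority vote [5] | yes | no | yes | sign inputs only |
| Corrupted messages [6]–[8] | yes | in [6], [7] | yes | no |
| Spread-dependent estimation [9]–[12] | yes | no | no | in part |
| CPA [1] | yes | yes | empirical | no |
| This work | yes | yes | yes | yes, optimally |

We keep the architecture of nested CPA and change how its resolutions share the message. A user *adds* real-valued codebook entries from all resolutions and privatizes the sign of the sum. One bit then protects on the order of $1/\alpha^2$ resolutions, where dividing the users among the resolutions protects only about $1/\alpha$. Our contributions are the following.

- **Sharp thresholds.** The optimal one-round coefficient is $\Theta(\Delta^{2/n})$ between consecutive thresholds $\alpha_{n+1}$ and $\alpha_n$, with dimension-free constants (Theorem 1).
- **Closed forms.** We compute all thresholds for one-bit messages and for private messages of unrestricted length. The sign of the sum attains every one-bit threshold (Theorem 2).
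- **The full tradeoff.** Matching bounds relate $\kappa$, $\alpha$, $\Delta$, bits, privacy and rounds. The scheme that attains them runs in time polynomial in the dimension (Theorem 3).

Section 2 sets up the model and Section 3 presents the schemes. Section 4 contains the theorems and proofs. Section 5 evaluates the thresholds, and Section 6 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\mathrm{TV}$ is total variation distance, and logarithms are natural. $S_n$ is a sum of $n$ independent variables uniform on $[-1,1]$.

## 2 System Model and Preliminaries

### 2.1 Robust Aggregation

Each of $K$ users holds an update $x_r$ with $d$ coordinates of $R$ bits each. In units of the quantization step,
$$x_r\in\mathcal X=\{0,\dots,2^R-1\}^d,\qquad \Delta=\operatorname{diam}\mathcal X=(2^R-1)\sqrt d .$$
The updates are arbitrary. For a set $H$ of users, let $\bar x_H$ be their mean and $\sigma_H^2=|H|^{-1}\sum_{r\in H}\|x_r-\bar x_H\|^2$. Fix $0<\alpha<1/2$ and put $f=\lfloor\alpha K\rfloor$. Following [2], an output $\theta$ should satisfy
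$$\|\theta-\bar x_H\|^2\le\kappa\,\sigma_H^2 \tag{1}$$
for every set $H$ of $K-f$ honest users.

### 2.2 Compression and Privacy Preliminaries

A channel $W$ is *admissible* if it has at most $2^B$ outputs and satisfies $\varepsilon$-local differential privacy, that is, $W(y|x)\le e^\varepsilon W(y|x')$ for all $x,x',y$. Both budgets apply to the whole vector. Either may be infinite, but not both, and $B=\infty$ allows any finite alphabet. Put
$$\beta=\min(B,\varepsilon,\varepsilon^2),\qquad \varepsilon_0=\min(1,\varepsilon),$$
so that $\beta\ge\varepsilon_0^2$.

Two output laws of an admissible channel have total variation at most $\tanh(\varepsilon/2)\le\varepsilon/2$. Their divergence is at most $\varepsilon$, and also at most $2\varepsilon\,\mathrm{TV}\le\varepsilon^2$. Hence, for every input distribution,
$$I(\text{input};\text{output})\le\beta. \tag{2}$$
*Randomized response* with budget $\varepsilon$ keeps a sign with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise. It multiplies the mean by $\tanh(\varepsilon/2)$.

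### 2.3 Problem Description

**Protocols.** Each of $T$ rounds begins with a fresh public seed, independent of the updates and of the past. Every user then applies an admissible channel to its update, with fresh private randomness. The channel may depend on the user, on the seeds so far, and on the messages received in earlier rounds. The output $\theta$ is a function of the seeds and the received messages. Only the uplink is charged.

**Threat model.** The adversary knows all updates. In each round it sees the seed and the intended messages, and may replace some of the messages. A user is *affected* if any of its messages is replaced, and at most $f$ users may be affected in total. For $T=1$ this is the strong contamination model of [7].

**Definition 1.** An execution is *$\kappa$-accurate* if (1) holds for every set $H$ of $K-f$ unaffected users. A coefficient $\kappa$ is *achievable* if there are protocols whose probability of not being $\kappa$-accurate, maximized over updates and adversaries, tends to zero as $K\to\infty$. We write $\kappa_T^*$ for the infimum of the coefficients achievable in $T$ rounds.

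## 3 Superposed Aggregation

### 3.1 The One-Round Scheme

An *$n$-stage combiner* is an admissible channel $F_\omega(\cdot\,|\,u)$ with input $u\in[-1,1]^n$, indexed by a public random variable $\omega$. The main example is the *sign combiner*, which applies randomized response to $\operatorname{sign}(u_1+\dots+u_n)$.

Let the $u_j$ be independent and uniform, and independent of $\omega$. Write $F_j$ for the conditional law of the output given $\omega,u_1,\dots,u_j$. Write $F_j'$ for the same law with $u_j$ replaced by an independent copy.

**Definition 2.** The *gain* of stage $j$ is $g_j=\mathbb E\,\mathrm{TV}(F_j,F_j')$. The *$n$-th threshold* is
$$\alpha_n=\tfrac12\sup_F\min_{j\le n}g_j ,$$
where the supremum is over $n$-stage combiners. It depends only on $n$, $B$ and $\varepsilon$.

**Initialization.** Fix a combiner, and put $\lambda=\Delta^{1/n}$ and $L_j=\lambda^{n-j}$. Independently for each user, the seed supplies $\omega$, a standard Gaussian vector $a$, dithers $b_j$ uniform on $[0,1]$, and codebooks $v_1,\dots,v_n$. Each codebook assigns independent uniform values in $[-1,1]$ to all possible labels.

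**Encoding.** The labels of an update $x$ are
$$Q_j(x)=\lfloor\langle a,x\rangle/L_j+b_j\rfloor\quad(j<n),\qquad Q_n(x)=x .$$
The user applies the combiner to $u_j=v_j(Q_j(x))$.

**Decoding.** Fix distinct $c,c'\in\mathcal X$ and a user. Let $J$ be the first stage at which this user's labels of $c$ and $c'$ differ. Let $P_c$ be $F_J$ evaluated at the first $J$ codebook entries of $c$, and define $P_{c'}$ likewise. The user's received message $y$ casts the vote
$$\operatorname{sign}\big(P_c(y)-P_{c'}(y)\big)\in\{-1,0,1\}.$$
We say that $c$ *beats* $c'$ if the votes have positive sum. Two points cannot beat each other. The *radius* of $c$ is the largest distance from $c$ to a point that it does not beat, or zero if there is none. The server outputs a point of least radius.

### 3.2 The Histogram Scheme

The second scheme handles small coefficients and several rounds. Its parameters are $\tau\in(0,1/20]$, $\lambda\ge2$, an integer $n_0$, and a small absolute constant $\xi$. They are set in Section 4.4.

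**Initialization.** By Kashin's theorem [13], there are an absolute constant $c_0>0$ and $N=2d$ vectors $a_i\in\mathbb R^d$ such that, for all $w$,
$$\frac1N\sum_i\langle a_i,w\rangle^2=\|w\|^2,\qquad \frac1N\sum_i|\langle a_i,w\rangle|\ge c_0\|w\|. \tag{3}$$
Fix such directions. Since $\|a_i\|^2\le N$, every projection $\langle a_i,x_r\rangle$ lies in $[-2\Delta^2,2\Delta^2]$.

**Encoding.** In each round the server requests, for each direction, at most $n$ finite grids that cover this interval. The seed gives user $r$ a uniform direction $i_r$. It also gives an independent uniform value $v_{r,j}(z)\in[-1,1]$ for every point $z$ of the $j$-th grid. In each grid the user rounds $\langle a_{i_r},x_r\rangle$, without bias, to a neighboring point $z_j$.

Let $b=\max(1,\lfloor\min(B,\varepsilon)\rfloor)$. The entries $v_{r,j}(z_j)$ are split into at most $b$ bundles of size $n'=\lceil n/b\rceil$, padded with independent uniform values. The user sends one bit per bundle, using the sign combiner with budget $\varepsilon_0$.

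**Histograms.** Let $y_{r,j}$ be the received bit of the bundle containing grid $j$. Put $\rho=\tanh(\varepsilon_0/2)\,\mathbb E|S_{n'}|/n'$. The server computes
$$\hat h_{i,j}(z)=\frac{N}{\rho K}\sum_{r:\,i_r=i}y_{r,j}\,v_{r,j}(z). \tag{4}$$
To *test a step $L$ at tolerance $\tau'$*, it requests the grid $L\mathbb Z\cap[-6\Delta^2,6\Delta^2]$. The step *passes with center $z$* if
$$\hat h(z-L)+\hat h(z)+\hat h(z+L)\ge1-4\tau',$$
and it *fails* if there is no such $z$.

**Decoding.** Steps 1–3 run separately for each direction $i$.

1. Set $c=0$, $L^+=2\Delta^2$ and $L^-=\xi\sqrt\tau$.
2. In each of the first $T-1$ rounds, split $[L^-,L^+]$ into $n_0$ intervals of equal ratio and test the interior endpoints at tolerance $1/20$. If any passes, replace $L^+$ by the smallest passing step and $c$ by its center. Then replace $L^-$ by the endpoint just below $L^+$.
3. In round $T$, test at tolerance $\tau$ those steps $L^+/\lambda,L^+/\lambda^2,\dots$ that exceed $L^-/\sqrt\tau$, followed by $L^-/\sqrt\tau$ itself. Test nothing if $L^+\le L^-/\sqrt\tau$. Also request the geometric grid $\{c\}\cup\{c\pm2^kL^+:k\ge0\}$, truncated once it covers the range. If the smallest passing step is $L$, with center $z$, set
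$$\theta_i=z+L\big(\hat h(z+L)-\hat h(z-L)\big). \tag{5}$$
If no step passes, use the geometric grid and set
$$\theta_i=c+\sum_{z:\,\hat h(z)>2\tau}(z-c)\,\hat h(z). \tag{6}$$
4. Let $\theta$ minimize $\sum_i|\theta_i-\langle a_i,\theta\rangle|$. If $\theta$ is within $3\tau/10$ of an integer point, output that point. Otherwise output $\theta$.

### 3.3 Discussion

The unknown spread is the source of the difficulty. Every resolution is the relevant one for some set of updates, and the adversary can attack whichever resolution is least protected.

Several ingredients are borrowed. Random codebooks and histogram decoding follow [1]. Randomizers that threshold a random sum appear in [14], [15]. The least-radius rule is used in [16], the choice of step is in the spirit of Lepski's method [17], and Step 4 uses $\ell_1$ decoding [18]. The gains $g_j$ form a variant of the maximal variation of a martingale, which Mertens and Zamir [19] studied for repeated games. Our bounds on the gains adapt the duality method of De Meyer [20] and the entropy bound of Neyman [21]. The multi-round converse is modeled on round elimination [22].

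## 4 Performance Analysis

### 4.1 Privacy Analysis

**Proposition 1.** *Both schemes use admissible channels. In the one-round scheme with the sign combiner, every update shares its sign with at least $|\mathcal X|/2$ updates, in expectation over the seed.*

*Proof.* The first scheme applies an admissible channel to a function of the update. The second sends at most $b\le B$ randomized responses, of total budget $b\varepsilon_0\le\varepsilon$.

Given the labels, the signs for two updates are centered nondecreasing functions of independent codebook entries. By Harris's inequality they are nonnegatively correlated, so they agree with probability at least $1/2$. ∎

The second statement is anonymity in the expected sense of [1], here for the entire vector.

### 4.2 Sharp Thresholds

**Theorem 1.** *Fix $B$, $\varepsilon$ and $\alpha$. There are positive constants $c,C,\Delta_0$, depending only on these, such that the following hold for all $d,R$ with $\Delta\ge\Delta_0$.*

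*(i) If $\alpha_{n+1}<\alpha<\alpha_n$ for some $n\ge1$, then*
$$c\,\Delta^{2/n}\le\kappa_1^*\le C\,\Delta^{2/n}.$$
*The one-round scheme attains the upper bound with failure probability at most $\delta$ once $K\ge C(dR+\log(1/\delta))$.*

*(ii) If $\alpha>\alpha_1$, then $\kappa_1^*=\infty$.*

*Proof of achievability.* Choose a combiner with $g=\min_jg_j>2\alpha$, and put $\eta=(g-2\alpha)/8$. Fix distinct $c,c'\in\mathcal X$ at distance $D$. Call $x$ *near* if $\|x-c\|\le\eta^2D/(n\lambda)$.

We claim that a near $x$ has the same labels as $c$ at all stages $j\le J$, with probability at least $1-2\eta$. If $\eta D<\lambda$, then $x=c$ and the claim is trivial. Otherwise let $j\le n-1$ be the first index with $L_j\le\eta D$. Since $L_0=\Delta>\eta D$, we have $L_j>\eta D/\lambda$. Now
$$\Pr(J>j)\le\Pr\big(|\langle a,c-c'\rangle|<L_j\big)\le\eta .$$
For each $i\le j$, dithering gives
$$\Pr\big(Q_i(x)\ne Q_i(c)\big)\le\mathbb E|\langle a,x-c\rangle|/L_i\le\eta/n .$$
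The claim follows by a union bound.

Condition on labels for which the claimed event holds. The codebooks after stage $J$ are independent of $\omega$ and the earlier codebooks, so given the latter, the intended message has law $P_c$. The pair $(P_c,P_{c'})$ is distributed as $(F_J,F_J')$ and is exchangeable. The expected vote is therefore
$$\mathbb E\sum_yP_c(y)\operatorname{sign}\big(P_c(y)-P_{c'}(y)\big)=\tfrac12\,\mathbb E\sum_y|P_c(y)-P_{c'}(y)|=g_J\ge g .$$
Without the conditioning, a near user has expected vote at least $g-4\eta$.

Let $U$ be the set of near users. By Hoeffding's inequality their intended votes sum to at least $g|U|-5\eta K$. This holds for all pairs $(c,c')$ at once, except with probability $4^{dR}e^{-\eta^2K/2}$.

On this event, take any set $H$ of $K-f$ unaffected users, and let $c$ be the update in $H$ closest to $\bar x_H$. Then
$$\|c-\bar x_H\|\le\sigma_H,\qquad \frac1{|H|}\sum_{r\in H}\|x_r-c\|^2\le2\sigma_H^2 . \tag{7}$$
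Put $D_0=\sqrt2\,n\lambda\eta^{-5/2}\sigma_H$ and suppose that $\|c-c'\|>D_0$. By (7) and Markov's inequality, $|H\setminus U|\le\eta K$. The received votes thus sum to at least
$$g|U|-5\eta K-2|U\setminus H|-|U^c|\ \ge\ gK-5\eta K-2\big(|U\setminus H|+|U^c|\big)\ \ge\ (g-2\alpha-7\eta)K>0 .$$
So $c$ has radius at most $D_0$, and therefore so does the output $\theta$. If $\theta\ne c$, one of the two does not beat the other, which gives $\|\theta-c\|\le D_0$. By (7), inequality (1) holds with $\kappa=4n^2\eta^{-5}\Delta^{2/n}$. ∎

Both converses in this paper use the following partitions. List the $dR$ bits of a point in order of significance, starting with the top bit of each coordinate. Fixing an initial segment of the list defines a *box*. For $0<s\le\Delta$, the *boxes of scale $s$* come from the shortest segment that gives diameter at most $s$. These partitions are nested, and for $s<1$ they consist of single points.

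**Lemma 1.** *Let $X,X'$ be independent and uniform in a box of scale $s\ge1$. For every $u\ge1$,*
$$\Pr(\|X-X'\|\le u)\le1920\,u/s .$$

*Proof.* Fixing one more bit divides the diameter by at most $3$, except at the final step from $1$ to $0$. So the box has diameter $D\ge s/3$. It suffices to prove the bound $640u/D$, and we may assume $u\le D/64$.

The box has $d'$ nonconstant coordinates, each taking between $m$ and $2m$ values for some $m\ge2$. Thus $D\le2m\sqrt{d'}$. If $\|X-X'\|\le u$, then at least $3d'/4$ of these coordinates differ by at most $2u/\sqrt{d'}$. The coordinates do so independently, each with probability at most
$$\frac{4u/\sqrt{d'}+1}{m}\le\frac{8u}{D}+\frac1m=:p\le\frac58 .$$
Chebyshev's inequality bounds the probability in question by $64p/d'\le512u/D+128/D\le640u/D$. ∎

*Proof of the converse in Theorem 1.* Let $\alpha>\alpha_{n+1}$, where $n=0$ covers part (ii), and suppose that $\kappa$ is achievable. Put $\delta=(1-\alpha_{n+1}/\alpha)/4$ and $A=2000/\delta$, and assume $\Delta\ge A$.

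Level $0$ is $\mathcal X$. For $1\le j\le n$, level $j$ consists of the boxes of scale $\Delta\lambda^{-j}$, where now $\lambda=(\Delta/A)^{1/n}$. Level $n+1$ consists of single points.

A uniform point of $\mathcal X$ can be generated from independent uniform $u_1,\dots,u_{n+1}$, where $u_j$ supplies the bits between levels $j-1$ and $j$. Take $\omega$ to be the seed together with a uniformly chosen user. The protocol then defines an $(n+1)$-stage combiner, so $g_j\le2\alpha_{n+1}$ for some $j$.

Draw a uniform box of level $j-1$ and independent uniform points $X,X'$ in it. Let $Z,Z'$ be their boxes of level $j$. Consider two executions with the same seed, whose updates are i.i.d. uniform on $Z$ and on $Z'$ respectively. Given the boxes and the seed, couple each user's two messages optimally. The expected number of disagreements is $g_jK$. By Markov's inequality, for large $K$ there are at most $2f$ disagreements with probability at least $3\delta$. In that case a single vector of messages is within $f$ replacements of both.

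A one-round adversary can choose a harmful replacement whenever one exists. So for large $K$, each execution admits a harmful replacement with probability less than $\delta$. With probability greater than $\delta$, one output is therefore $\kappa$-accurate for both executions. This forces
$$\|X-X'\|\le2(1+\sqrt\kappa)\operatorname{diam}Z .$$
If $j=n+1$, this says $X=X'$, which by Lemma 1 has probability at most $1920/A<\delta$. That contradiction proves (ii), and shows that $j\le n$ in (i). Lemma 1 then gives $\delta\le3840(1+\sqrt\kappa)/\lambda$, and the lower bound follows. ∎

**Remark.** In [1] users may supply their own seeds. If these seeds are independent and malicious users can forge theirs, the converse holds for $\alpha>2\alpha_{n+1}$ even when the malicious users are selected before any seed is drawn.

Indeed, let $P,P'$ be a user's laws of the pair (seed, message) under $Z,Z'$, and let $v=\mathrm{TV}(P,P')$. Under $Z$, select this user with probability $v/(1+v)$ and let it draw its pair from $(P'-P)_+/v$. Act symmetrically under $Z'$. In both cases the received law is $\max(P,P')/(1+v)$. The average of $v$ over users has mean at most $2\alpha_{n+1}$, so both attacks respect the budget with probability bounded away from zero. The proof then ends as above, with a smaller $\delta$.

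### 4.3 Values of the Thresholds

**Theorem 2.** *The thresholds are nonincreasing and satisfy $\alpha_n\le\sqrt{\beta/(2n)}$.*

*(i) For $B=1$ the sign combiner is optimal, and*
$$\alpha_n=\tanh(\varepsilon/2)\,\frac{\mathbb E|S_n|}{2n}\ \sim\ \frac{\tanh(\varepsilon/2)}{\sqrt{6\pi n}} .$$

*(ii) For $B=\infty$ we have $\alpha_n=s_n/(2n)$, where $s_n$ is the unique solution of*
$$e^\varepsilon\,\mathbb E(S_n-s_n)_+=\mathbb E(s_n-S_n)_+ .$$

*Proof.* Absorbing $u_1$ into $\omega$ shows that $\alpha_{n+1}\le\alpha_n$. Let $I_j$ be the information between $u_j$ and the output, given $\omega$ and the earlier inputs. Pinsker's inequality gives $g_j\le2\,\mathbb E\,\mathrm{TV}(F_j,F_{j-1})\le\sqrt{2I_j}$. Since $\sum_jI_j\le\beta$ by (2), the general bound follows.

Let $M$ be a bounded random variable, let $V$ be uniform on $[-1,1]$, and let $(M',V')$ be an independent copy of $(M,V)$. Then
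$$\mathbb E|M-M'|\ge\mathbb E\big[(M-M')\operatorname{sign}(V-V')\big]=2\,\mathbb E[MV]. \tag{8}$$
Equality holds if $M$ is a nondecreasing function of $V$. Such a $V$ always exists: take the rescaled rank of $M$, with ties broken by independent randomness.

For each output $y$, apply this to $M=F_j(y)$ conditionally on $\omega,u_1,\dots,u_{j-1}$, and call the rank $V_{j,y}$. Each rank is uniform given the past. Hence, given $\omega$, the sum $S^y=\sum_jV_{j,y}$ is distributed as $S_n$. Equality in (8) and the tower property give
$$\sum_jg_j=\mathbb E\sum_yF_\omega(y|u)\,S^y . \tag{9}$$

(i) Given $\omega$, each of the two functions $F_\omega(y|\cdot)$ takes values in an interval of length at most $\tanh(\varepsilon/2)$. Since $S^y$ is centered, we may subtract the midpoint of that interval. This bounds (9) by $\tanh(\varepsilon/2)\,\mathbb E|S_n|$.

For the sign combiner, $F_j(+1)$ is nondecreasing in $u_j$. By (8) and symmetry,
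$$g_j=\tanh(\varepsilon/2)\,\mathbb E\Big[u_j\operatorname{sign}\sum_iu_i\Big]=\tanh(\varepsilon/2)\,\frac{\mathbb E|S_n|}{n}$$
for every $j$. The asymptotic formula follows from the central limit theorem.

(ii) Given $\omega$, each $F_\omega(y|\cdot)$ takes values in an interval $[w,e^\varepsilon w]$. Thus
$$\mathbb E\big[F_\omega(y|u)(S^y-s_n)\,\big|\,\omega\big]\le w\big(e^\varepsilon\,\mathbb E(S_n-s_n)_+-\mathbb E(s_n-S_n)_+\big)=0 .$$
Summing over $y$ bounds (9) by $s_n$.

For the reverse bound, split each $u_j$ into $q$ independent uniform variables $V_{j,1},\dots,V_{j,q}$, and redefine $S^y=\sum_jV_{j,y}$. Fix $0<\varepsilon'<\varepsilon$, and let $w(s)$ equal $e^{\varepsilon'}$ for $s>s_n$ and $1$ otherwise. If $\sum_yw(S^y)$ is within a factor $e^{(\varepsilon-\varepsilon')/2}$ of its mean, output $y$ with probability proportional to $w(S^y)$. Otherwise output a uniform $y$.

All output probabilities, including $1/q$, lie in one interval of ratio $e^\varepsilon$, so this channel is admissible. By (8) and symmetry, $ng_j\ge\mathbb E\sum_yF(y|u)S^y$. As $q\to\infty$ the right side tends to $\mathbb E[w(S_n)S_n]/\mathbb E\,w(S_n)$. This ratio tends to $s_n$ as $\varepsilon'\to\varepsilon$. ∎

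### 4.4 The Tradeoff between Accuracy, Bits, Privacy and Rounds

The constants in Theorem 1 depend on $\alpha$ and on the budgets. The next result is uniform in all of them. Put $\nu=\beta/\alpha^2$ and
$$\Phi_T(\kappa)=\nu^T\log(1+\kappa^2)+(\nu^{T-1}-1)\log(1+1/\kappa).$$

**Theorem 3.** *For every $T$ there are $c_T,C_T>0$ with the following property. Let $\alpha\le c_T\varepsilon_0$. Then $\kappa_T^*\ge c_T\alpha/\varepsilon_0$, and for every $\kappa\ge C_T\alpha/\varepsilon_0$:*

*(i) If $\log\Delta\le c_T\Phi_T(\kappa)$, then $\kappa$ is achievable. The histogram scheme fails with probability at most $\delta$ once*
$$K\ge C_T\,d\,\alpha^{-2}\log\frac{2\Delta}{\alpha\delta}.$$
*Given the directions (3), it runs in time polynomial in $K$, $d$ and $2^R$.*

*(ii) If $\log\Delta\ge C_T\Phi_T(\kappa)$, then $\kappa$ is not achievable.*

For one round the theorem says that, up to absolute constant factors,
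$$\log\big(1+(\kappa_1^*)^2\big)\asymp\frac{\alpha^2}{\min(1,\varepsilon^2)}+\frac{\alpha^2\log\Delta}{\min(B,\varepsilon,\varepsilon^2)} .$$
Without a privacy constraint, the full-precision order $\kappa=O(\alpha)$ therefore costs $\Theta(R+\log d)$ bits per user, in place of $dR$. In $T$ rounds, a bounded coefficient costs $\Theta(1+\alpha^2(\log\Delta)^{1/T})$ bits per round.

#### Achievability

Fix a set $H$ of $K-f$ unaffected users. Let $h_{i,j}$ be the law of the rounding of $\langle a_i,x_r\rangle$ to grid $j$, for a uniform $r\in H$. Put $\gamma=c_0^2/16$.

**Lemma 2.** *There is a constant $A_T$ with the following property. Let $\tau'\ge A_T\alpha/\varepsilon_0$ and $n(\tau')=\lceil\nu\tau'^2/A_T^2\rceil$. Suppose that a round requests at most $n(\tau')+1$ grids per direction, with $M$ grid points in total. Then, except with probability $2Me^{-c\alpha^2K/d}$ for an absolute $c>0$, all but a fraction $\gamma/(2T)$ of the directions satisfy $|\hat h_{i,j}(z)-h_{i,j}(z)|\le\tau'$ for all $j$, $z$ and $H$.*

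*Proof.* Condition on the earlier rounds, and consider first the intended bits. Given a user's direction and roundings, $y_{r,j}v_{r,j}(z)$ has mean $\rho$ if $z_j=z$ and mean zero otherwise. So (4) is unbiased for the histogram of all $K$ users, which differs from $h_{i,j}(z)$ by at most $\alpha$.

The estimate is an average of $K$ independent terms, each bounded by $N/\rho$ and with second moment at most $N/\rho^2$. By Bernstein's inequality all deviations are at most $\alpha/\rho$, except with the stated probability.

If $f_i$ messages in direction $i$ are replaced, (4) changes by at most $2Nf_i/(\rho K)$. Since $\sum_if_i\le f$, all but a fraction $\gamma/(2T)$ of the directions have $f_i\le2Tf/(\gamma N)$. Their total error is $O(T\alpha/\rho)$.

Finally, $\mathbb E|S_{n'}|=\Omega(\sqrt{n'})$ and $b\varepsilon_0^2\ge\beta/2$. Since $\nu\tau'^2/A_T^2\ge1$, we obtain
$$\rho^{-2}=O\Big(\frac{n(\tau')}{\beta}+\frac1{\varepsilon_0^2}\Big)=O\Big(\frac{\tau'^2}{A_T^2\alpha^2}\Big).$$
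A large $A_T$ makes the error at most $\tau'$. ∎

**Lemma 3.** *Let $\mu$ and $\sigma^2$ be the mean and variance of $\langle a_i,x_r\rangle$ over $H$. Suppose that the histograms of direction $i$ are accurate to $1/20$ in the first $T-1$ rounds and to $\tau$ in the last. Then, with an absolute constant,*
$$|\theta_i-\mu|=O(\lambda\sqrt\tau\,\sigma+\tau\xi).$$

*Proof.* Let $t$ be the projection of a uniform member of $H$, and let $V$ be its rounding, so that $\mathbb EV=\mu$.

Suppose that a step $L$ fails at tolerance $\tau'$. The three grid points nearest to $\mu$ then have true mass below $1-\tau'$. Every $t$ within $L/2$ of $\mu$ is rounded to one of them. Chebyshev's inequality gives
$$L\le2\sigma/\sqrt{\tau'} . \tag{10}$$
Suppose instead that $L$ passes with center $z$. The event $E=\{|V-z|\le L\}$ then has probability at least $1-7\tau'\ge1/2$, and it implies $|t-z|\le2L$. Hence $|z-\mu|\le2L+2\sigma$.

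It follows that Steps 1 and 2 maintain
$$|c-\mu|\le2L^++2\sigma,\qquad L^-\le\max(\xi\sqrt\tau,\,9\sigma). \tag{11}$$

The estimate (5) is within $2\tau L$ of $z+\mathbb E[(V-z)\mathbf 1_E]$. Also $|V-z|\le L+|t-\mu|+|\mu-z|$. By the Cauchy–Schwarz inequality, its error is at most
$$2\tau L+7\tau(3L+2\sigma)+\sqrt{7\tau}\,\sigma=O(\tau L+\sqrt\tau\,\sigma).$$

For the estimate (6), write $L=L^+$. Whether a point $z$ is kept or discarded, it contributes at most $|z-c|\min(3\tau,h(z))$ to the error. Put $w=8L+8\sigma+\sigma/\sqrt\tau$. The points with $|z-c|\le w$ contribute $O(\tau w)$ in total.

If $|z-c|>w$, rounding to $z$ requires $|t-c|\ge|z-c|/2$. By (11) this implies $|t-\mu|\ge|z-c|/4$, so $h(z)\le16\sigma^2/|z-c|^2$. These points contribute $O(\sigma^2/w)$. The error is again $O(\tau L+\sqrt\tau\,\sigma)$.

It remains to bound $L$. In both cases, either $L\le L^-/\sqrt\tau$ or a step of size at least $L/\lambda$ failed in the last round. By (10) and (11), $L\le\xi+9\lambda\sigma/\sqrt\tau$. ∎

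*Proof of Theorem 3(i).* Assume for now that Lemma 2 applies in every round. By (3), the directional variances average to $\sigma_H^2$, so all but a fraction $\gamma/2$ of them are at most $2\sigma_H^2/\gamma$. By Lemmas 2 and 3, all but a fraction $\gamma$ of the directions therefore satisfy
$$|\theta_i-\langle a_i,\bar x_H\rangle|\le e,\qquad e=O(\lambda\sqrt\tau\,\sigma_H+\tau\xi).$$

Let $\theta$ be the minimizer in Step 4 and put $w=\theta-\bar x_H$. Moving from $\bar x_H$ to $\theta$ increases the term of each such direction by at least $|\langle a_i,w\rangle|-2e$. It decreases every other term by at most $|\langle a_i,w\rangle|$. By minimality, (3) and the Cauchy–Schwarz inequality,
$$0\ge(c_0-2\sqrt\gamma)\|w\|-2e=\tfrac12c_0\|w\|-2e .$$
Thus $\|w\|\le C_0(\lambda\sqrt\tau\,\sigma_H+\tau\xi)$ for an absolute $C_0\ge1$. Set $\xi=1/(10C_0)$, $\zeta=\tau/10$ and $\kappa_0=C_0^2\lambda^2\tau$, so that $\|w\|\le\sqrt{\kappa_0}\,\sigma_H+\zeta$.

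The final rounding removes the additive term. If $\sqrt{\kappa_0}\,\sigma_H\ge\zeta$, the output has error at most $5\sqrt{\kappa_0}\,\sigma_H$. Otherwise $\sigma_H<\sqrt\tau/10$. Take $c$ as in (7). Nonzero integer vectors have norm at least one, so
$$\|c-\bar x_H\|\le\frac1{|H|}\sum_{r\in H}\|x_r-c\|^2\le2\sigma_H^2\le\sqrt{\kappa_0}\,\sigma_H<\zeta .$$
Then $\|\theta-c\|\le3\zeta$, and the output is $c$. In both cases (1) holds with coefficient $25\kappa_0$.

We now choose the parameters. Take
$$\tau=\min\Big(\frac1{20},\frac{\kappa}{100C_0^2}\Big),\qquad n_0=n(1/20),$$
and define $\lambda\ge2$ by $25\kappa_0=\kappa$. For suitable $c_T,C_T$, we have $\tau\ge A_T\alpha/\varepsilon_0$ and $n_0\ge2$. Each early round divides $\log(L^+/L^-)$ by $n_0$. The last round therefore tests at most $n(\tau)$ steps provided that
$$\log(2\Delta^2/\xi)\le n_0^{T-1}\,n(\tau)\log\lambda+\tfrac12(n_0^{T-1}-1)\log(1/\tau). \tag{12}$$

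We have $\tau^2\log\lambda=\Omega(\log(1+\kappa^2))$ and $\log(1/\tau)=\Omega(\log(1+1/\kappa))$. So the right side of (12) is at least $\Phi_T(\kappa)$ times a constant depending on $T$. Moreover, $\Phi_T(\kappa)\ge\min(C_T^2,c_T^{-2})\log2$, which is large. Hence the hypothesis of (i) implies (12).

If $n_0$ exceeds $\lceil\log_2(2\Delta^2/(\xi\sqrt\tau))\rceil$, we may lower it to this value. One early round then makes $L^+/L^-\le2$, and the last round tests nothing. The total number of grid points is thus polynomial in $2\Delta/\alpha$. This gives the running time, and Lemma 2 gives the bound on $K$. ∎

#### Converse

*Proof that $\kappa_T^*\ge c_T\alpha/\varepsilon_0$.* Let $\kappa$ be achievable. Give $f$ users the first unit vector $e_1$ and the rest the update $0$, with no attack. Taking $H$ to be the users at $0$ forces $\theta=0$. If a set $H$ has a fraction $p'$ of its members at $e_1$, then (1) with $\theta=0$ gives $\kappa\ge p'$. Hence $\kappa\ge\alpha$, which suffices when $\varepsilon\ge1/(4T)$.

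Otherwise put $p=\alpha/(2T\varepsilon)\in[2\alpha,1]$, and give $\lfloor pK\rfloor$ users the update $e_1$ and the rest $0$. The adversary couples each of their messages optimally with a message for the update $0$, and delivers the latter. The transcript has the law of an all-zero execution, so $\theta=0$ with probability tending to one.

The expected number of affected users is at most $pKT\varepsilon/2=\alpha K/4$. For large $K$ the attack therefore respects the budget with probability at least $1/2$. Every $H$ then has $p'\ge p/3$, so $\kappa\ge p/3$. ∎

*Proof of Theorem 3(ii).* Suppose that $\kappa$ is achievable. Put
$$A=10^{10},\qquad p=\min(1,A\kappa),\qquad \lambda=A(1+\sqrt\kappa),\qquad q=\Big\lceil\frac{\log(1/p)}{2\log\lambda}\Big\rceil,$$
$$m=\lceil16T^2\nu\rceil,\qquad m'=\lceil16T^2p^2\nu\rceil,\qquad M=m^{T-1}(m'+q).$$
We have $p^2\nu\ge1$, $p^2\log\lambda=O(\log(1+\kappa^2))$ and $q\log\lambda=O(\log(1+1/\kappa))$. Hence, for large $C_T$,
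$$(M-q)\log\lambda=\big(m^{T-1}m'+(m^{T-1}-1)q\big)\log\lambda\le C_T\Phi_T(\kappa)\le\log\Delta. \tag{13}$$
Let $Z_k(x)$ be the box of scale $\Delta\lambda^{-k}$ that contains $x$, and call $k$ its level.

**The updates.** Let $I_0=[0,M]$. For $1\le t<T$, let $I_t$ be a uniformly chosen one of the $m$ equal parts of $I_{t-1}$. Write $k_t$ for the left endpoint of $I_t$. Choose $k$ uniformly from $\{k_{T-1},\dots,k_{T-1}+m'-1\}$. Both $k+1$ and $k+q$ lie in every $I_t$.

Draw $X$ uniformly from $\mathcal X$, and then draw $\tilde X$ uniformly from $Z_k(X)$. The first $\lceil pK\rceil$ users are *active* and have box $Z^*=Z_{k+1}(X)$. The others are *passive* and have box $Z^*=Z_{k+q}(\tilde X)$. Each user receives an independent uniform point of its box.

**The attack.** Fix a user. Let $W_t$ be its channel and $y_t$ its received message in round $t$. Put $\ell_t(x)=\prod_{s\le t}W_s(y_s|x)$, and let $\ell_t(Z)$ be the average of $\ell_t$ over a box $Z$. Let $P_t^Z$ be the output law of $W_t$ when its input is drawn from $Z$ with weights $\ell_{t-1}$. If all weights vanish, use any fixed law.

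Define the *decoy* boxes $Z^{(t)}=Z_{k_t}(X)$ for $0\le t<T$. In the last round, $Z^{(T)}$ is $Z_k(X)$ for an active user and $Z^*$ for a passive user. Write $P_t=P_t^{Z^*}$ and $P_t'=P_t^{Z^{(t)}}$.

If the user is still unaffected, the adversary keeps its intended message $y$ with probability $\min(1,P_t'(y)/P_t(y))$. Otherwise it substitutes a draw from the normalized measure $(P_t'-P_t)_+$. If the user is already affected, it delivers a draw from $P_t'$. We ignore the budget $f$ for now.

Condition on all boxes. By induction on the rounds, the users are independent given the transcript. Also, the update of a user who is unaffected before round $t$ has posterior proportional to $\ell_{t-1}$ on $Z^*$, because the keeping rule does not look at the update. Its intended message therefore has law $P_t$. Every received message has law $P_t'$, whether or not the user was affected earlier.

In particular, the first $t$ rounds of the transcript depend on $X$ and $\tilde X$ only through the decoys of those rounds. Put $\pi_t=\prod_{s\le t}P_s'(y_s)$. Given the boxes and the transcript, the user is unaffected after round $t$ with probability
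$$\prod_{s\le t}\min\Big(1,\frac{P_s(y_s)}{P_s'(y_s)}\Big)\le\frac{\ell_t(Z^*)}{\pi_t}.$$

**The cost of the attack.** The probability that the user is first affected in round $t$ is thus at most
$$\mathbb E\Big[\frac{\ell_{t-1}(Z^*)}{\pi_{t-1}}\,\mathrm{TV}(P_t,P_t')\Big]. \tag{14}$$
Condition on the earlier transcript, the current seed, $I_{t-1}$ and $Z^{(t-1)}$. Then $X$ is uniform on $Z^{(t-1)}$ and independent of the later choices of levels. The same holds for $\tilde X$, which takes the place of $X$ when the user is passive.

Reweight $X$ by $\ell_{t-1}(X)$, and let $Y$ be the output of $W_t$ on $X$. The conditional expectation in (14) equals $\ell_{t-1}(Z^{(t-1)})/\pi_{t-1}$ times the reweighted mean of $\mathrm{TV}(P_t,P_t')$. Under the reweighted law, $P_t$ and $P_t'$ are the conditional laws of $Y$ given $Z^*$ and given $Z^{(t)}$.

For $t<T$ the level of $Z^*$ lies in $I_t$. So $I(Y;Z^*\,|\,Z^{(t)})$ is at most the information about $Y$ gained between the two endpoints of $I_t$. By the chain rule and (2), this averages to at most $\beta/m$ over the $m$ choices of $I_t$. For $t=T$ the corresponding average is at most $\beta/m'$ for an active user, and zero for a passive one. By the inequalities of Pinsker and Jensen, the reweighted mean is at most $\sqrt{\beta/(2m)}$, $\sqrt{\beta/(2m')}$ or $0$ in these three cases.

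Given all boxes, $\ell_s(x)/\pi_s$ is a nonnegative supermartingale starting at $1$, for each fixed $x$. Hence $\mathbb E[\ell_{t-1}(Z^{(t-1)})/\pi_{t-1}]\le1$. For large $K$, the expected number of affected users is at most
$$K(T-1)\sqrt{\frac\beta{2m}}+\lceil pK\rceil\sqrt{\frac\beta{2m'}}\le\frac{\alpha K}5 .$$
With probability at least $3/4$, the attack coincides with the legal attack that stops when the budget is exhausted. So for large $K$, with probability at least $2/3$, the output satisfies (1) for some set $H$ of $K-f$ users.

**The contradiction.** Put $D=\Delta\lambda^{-k}$. Since $k+1\le M-q$, inequality (13) gives $D\ge\lambda$. We construct an estimate $\hat X$ such that $\|\hat X-X\|\le5D/\sqrt A$ with probability at least $1/2$.

If $p=1$, all updates lie in $Z_{k+1}(X)$. Take $\hat X=\theta$. Then (1) gives $\|\hat X-X\|\le(1+\sqrt\kappa)D/\lambda=D/A$.

If $p<1$, let $\tilde c$ be the center of the passive box and take $\hat X=(\theta-(1-p)\tilde c)/p$. Active updates are within $D$ of $\tilde X$ and passive updates are within $\sqrt p\,D$ of it, so $\sigma_H^2\le4pD^2$. All updates lie in $Z_k(X)$, so $\bar x_H$ is within $\alpha D$ of the mean of all $K$ updates. With probability tending to one, that mean is within $pD/\lambda+\alpha D$ of $pX+(1-p)\tilde c$. Since $p=A\kappa$ and $\kappa\ge\alpha$,
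$$\|\hat X-X\|\le D\Big(2\sqrt{\kappa/p}+\frac{2\alpha}p+\frac1\lambda\Big)\le\frac{5D}{\sqrt A}.$$

Given the levels, $Z_k(X)$, $\tilde X$ and the transcript, the estimate $\hat X$ is fixed while $X$ is uniform on $Z_k(X)$. Let $X'$ be a conditionally independent copy of $X$. By Jensen's inequality, both points are within $5D/\sqrt A$ of $\hat X$ with probability at least $1/4$. Lemma 1 bounds this probability by $19200/\sqrt A<1/4$, a contradiction. ∎

A large network is necessary for these results. Identical updates must be recovered exactly, so (2) and Fano's inequality force $KT\beta=\Omega(dR)$. For fixed budgets and $\alpha$, the network size in Theorem 1 is therefore of optimal order.

### 4.5 Federated Learning Convergence

The coefficient gives a training guarantee by the standard argument, as in [2]. Fix the honest set $H$, with local losses $\mathcal L_r$ and average loss $\mathcal L$. We assume the following.

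- *AS1.* $\mathcal L$ is $\rho_s$-smooth and $\rho_c$-strongly convex, with minimum $\mathcal L^*$.
- *AS2.* The variance of $\nabla\mathcal L_r(w)$ over $H$ is at most $G^2$ for all $w$.
- *AS3.* Along the trajectory, honest gradients are rounded to a scaled and shifted copy of $\mathcal X$ with error at most $e_Q$.

**Corollary 1.** *Let $w_{t+1}=w_t-\theta_t/\rho_s$, where $\theta_t$ aggregates the rounded gradients at $w_t$. If the first $t$ executions are $\kappa$-accurate, then*
$$\mathcal L(w_t)-\mathcal L^*\le\Big(1-\frac{\rho_c}{\rho_s}\Big)^t\big(\mathcal L(w_0)-\mathcal L^*\big)+\frac{\big(\sqrt\kappa\,(G+e_Q)+e_Q\big)^2}{2\rho_c}.$$

*Proof.* By (1), $\|\theta_t-\nabla\mathcal L(w_t)\|\le e:=\sqrt\kappa\,(G+e_Q)+e_Q$. Smoothness gives
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|\nabla\mathcal L(w_t)\|^2-e^2}{2\rho_s}.$$
Apply $\|\nabla\mathcal L\|^2\ge2\rho_c(\mathcal L-\mathcal L^*)$ and iterate. ∎

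By composition, $t$ iterations use a privacy budget of at most $tT\varepsilon$.

## 5 Numerical Values

Table 2 evaluates Theorem 2(i), using $\mathbb E|S_n|=\frac12,\frac23,\frac{13}{16},\frac{14}{15}$ for $n=1,\dots,4$.

**Table 2. One-bit thresholds and the optimal coefficient just below each.**

| $n$ | $\alpha_n$ without privacy | $\alpha_n$ for $\varepsilon=0.5$ | $\kappa_1^*$ for $\alpha_{n+1}<\alpha<\alpha_n$ |
|---|---|---|---|
| 1 | 1/4 | 0.0612 | $\Theta(\Delta^2)$ |
| 2 | 1/6 | 0.0408 | $\Theta(\Delta)$ |
| 3 | 13/96 | 0.0332 | $\Theta(\Delta^{2/3})$ |
| 4 | 7/60 | 0.0286 | $\Theta(\Delta^{1/2})$ |

The value $1/4$ is the Plotkin limit for binary codes, which governs exact recovery when all honest users agree. The later thresholds describe what can be tolerated when they agree only approximately.

For messages of any length, Theorem 2(ii) gives $\alpha_1=\frac12\tanh(\varepsilon/4)$. At $\varepsilon=0.5$ this is $0.0622$, so one bit already attains more than $98\%$ of the first threshold.

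## 6 Conclusions

We determined the tradeoff between accuracy, compression and robustness raised in [1], measured by the standard robustness coefficient and including local privacy and interaction. In one round, the optimal exponent is a step function of the malicious fraction. For one-bit messages it is attained by adding the codebook entries of all resolutions before taking a sign.

Some cases remain open. We do not determine the exponent exactly at a threshold, or sharp thresholds for more than one round. The decoder of Theorem 1 takes time exponential in $dR$, and the faster histogram scheme is optimal only up to constant factors, which we have not optimized. Finally, the converses do not apply when the malicious users are fixed before the server draws the seeds.
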